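\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary proof for skewness-kurtosis adjusted\\ confidence estimators and tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richter showed that confidence intervals for an expectation, once adjusted for skewness and kurtosis, attain very small prescribed error probabilities with a relative error tending to zero. His proof rests on Linnik's large deviation theorem. A short self-contained proof is given here, using only Taylor's formula, Gaussian integration by parts and dominated convergence. The observations are absorbed one at a time into a monotone function of a single Gaussian variable, whose quantiles are exactly the adjusted ones. No truncation, change of measure, Cram\'er series or Berry--Esseen bound is needed. Consequences for tests and exponential families are included.
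\end{abstract}

\section{Introduction}

Confidence bounds for an expectation are usually justified by the central limit theorem. That theorem controls absolute errors only, so it says little when the prescribed error probabilities tend to zero as the sample grows. Richter \cite[Theorems 1 and 2]{Ri} showed that relative errors can still be controlled if the Gaussian quantile is corrected for skewness and kurtosis.

The proof in \cite{Ri} inserts the corrected quantile into the large deviation expansion of Linnik \cite{Li}, and that expansion carries the difficulty. The standard route to such expansions is Cram\'er's, see \cite{Li,Na} and \cite[Ch.~VIII]{Pe}. After a truncation of the summands, one passes to a conjugate distribution, solves a saddle point equation, proves a normal approximation with a rate under the conjugate distribution, and computes coefficients of the Cram\'er series. The recent treatment of bounded dependent summands by Stein's method in \cite{LLL} also uses conjugation, a saddle point and a Berry--Esseen bound.

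The present note uses Lindeberg's replacement method \cite{Lb} in place of all these steps. Bentkus \cite{Be} obtained relative errors by that method in the zone of order $n^{1/6}$, without correction terms; see also \cite{KMB}. Two devices take it to the zones needed here. First, the test function is a logistic function plus a small constant. Its derivatives are bounded by multiples of the function itself, so every replacement error is a relative error, and the constant makes truncation unnecessary. Second, the sum is compared with a transformed Gaussian variable whose quantiles are known exactly, so no tail expansion has to be derived or inverted.

Both devices have precedents. Smooth functions of logistic type, and the stability of their derivative bounds under shifts, are used in \cite{Ch,CCK}. Polynomial transforms of a Gaussian variable go back to Cornish and Fisher \cite{CF} and serve as comparison variables in \cite{Da}. Gaussian integration by parts underlies Stein's method \cite{St}, and its iteration is known to produce cumulants \cite{NP}. The contribution of this note is the proof obtained by combining these ideas. The statistical results are Richter's.

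Let $X_1,\dots,X_n$ be i.i.d.\ with a law $P_\mu$ from a shift family, with expectation $\mu\in\mathbb R$ and known variance $\sigma^2>0$. Put
\[
Y_i=\frac{X_i-\mu}{\sigma},\qquad S_n=Y_1+\dots+Y_n,\qquad
T_n=\frac{S_n}{\sqrt n}=\frac{\sqrt n(\bar X_n-\mu)}{\sigma}.
\]
Skewness and kurtosis are $g_1=E_\mu Y_1^3$ and $g_2=E_\mu Y_1^4-3$. The standard Gaussian density, distribution function and $u$-quantile are denoted by $\varphi$, $\Phi$ and $z_u$, and $\bar\Phi=1-\Phi$. Limits refer to $n\to\infty$, and $\sim$ means that the ratio tends to one. The results are stated in Sections 2 to 4 and proved in Section 5.

\section{Expectation estimation}

\subsection{Adjusted one-sided confidence intervals}

The Linnik condition of order $\gamma>0$ is
\begin{equation}\label{L}
E_\mu\exp\{|X_1-\mu|^p\}<\infty,\qquad p=\frac{4\gamma}{2\gamma+1}.
\end{equation}
The Osipov-type condition of order $\gamma$ on two sequences $\alpha=\alpha(n)$ and $\beta=\beta(n)$ is
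\begin{equation}\label{O}
\max\{z_{1-\alpha},z_{1-\beta}\}=o(n^\gamma),
\end{equation}
see Remark \ref{rem:O}. The adjustments of the first and second kind are the polynomials
\[
q_1(x)=x+\frac{a x^2}{\sqrt n},\qquad q_2(x)=q_1(x)+\frac{b x^3}{n},
\qquad\text{where}\quad a=\frac{g_1}{6},\quad b=\frac{3g_2-4g_1^2}{72}.
\]
For $s\in\{1,2\}$, the adjusted upper confidence interval and the modified local parameter of \cite{Ri} are
\[
ACI^u(s)=\Big[\bar X_n-\frac{\sigma}{\sqrt n}\,q_s(z_{1-\alpha}),\,\infty\Big),\qquad
\mu_{1,n}(s)=\mu+\frac{\sigma}{\sqrt n}\big(q_s(z_{1-\alpha})-q_s(z_\beta)\big).
\]
The following statement contains Theorems 1 and 2 of \cite{Ri}.

\begin{theorem}\label{main}
Let $s=1$ and $0<\gamma\le\frac14$, or let $s=2$ and $0<\gamma\le\frac3{10}$. If $\alpha(n)\to0$, $\beta(n)\to0$, and \eqref{L} and \eqref{O} hold, then
\[
P_\mu\big(ACI^u(s)\text{ does not cover }\mu\big)\sim\alpha(n),\qquad
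P_{\mu_{1,n}(s)}\big(ACI^u(s)\text{ covers }\mu\big)\sim\beta(n).
\]
\end{theorem}

Both assertions are instances of one tail relation.

\begin{proposition}\label{tail}
Let \eqref{L} hold with $0<\gamma\le\frac3{10}$. If $z=z(n)\to\infty$, $z=o(n^\gamma)$ and $x=q_2(z)+o(1/z)$, then
\[
P_\mu(T_n>x)\sim P_\mu(T_n\ge x)\sim\bar\Phi(z).
\]
\end{proposition}

\begin{remark}\label{rem:O}
In \cite{Ri} the Osipov-type condition is displayed as
$n^\gamma\exp\{n^{2\gamma}/2\}\min\{\alpha,\beta\}\to\infty$. It is stated there to mean \eqref{O}, and it enters the proof in that form. This reading is necessary. The displayed relation alone would admit $z_{1-\alpha}=\kappa n^\gamma$ with $0<\kappa<1$, and for every such $\kappa$ and every $\gamma$ in Theorem \ref{main} there is a law satisfying \eqref{L} for which the conclusion then fails.
\end{remark}

\subsection{Two-sided confidence intervals}

Theorem \ref{main} applied to $-X_1,\dots,-X_n$ gives the same two relations for
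\[
ACI^l(s)=\Big(-\infty,\,\bar X_n-\frac{\sigma}{\sqrt n}\,q_s(z_\alpha)\Big],\qquad
\mu^-_{1,n}(s)=\mu+\frac{\sigma}{\sqrt n}\big(q_s(z_\alpha)-q_s(z_{1-\beta})\big).
\]
Let $ACI(s)$ be the intersection of $ACI^u(s)$ at level $\alpha_1$ and $ACI^l(s)$ at level $\alpha_2$. For large $n$ the two non-covering events are disjoint, which gives the next result.

\begin{corollary}
If the assumptions of Theorem \ref{main} hold with $(\alpha_1,\alpha_2)$ in place of $(\alpha,\beta)$, then
$P_\mu(ACI(s)\text{ does not cover }\mu)\sim\alpha_1(n)+\alpha_2(n)$.
\end{corollary}

\section{Testing}

\subsection{Adjusted quantiles}

To test $H_0:\mu\le\mu_0$ against $H_A:\mu>\mu_0$, form $T_n$ and $\mu_{1,n}(s)$ with $\mu=\mu_0$, and reject when $T_n>q_s(z_{1-\alpha})$. This happens exactly when $ACI^u(s)$ misses $\mu_0$. Under the assumptions of Theorem \ref{main}, the error probabilities at $\mu_0$ and at $\mu_{1,n}(s)$ are therefore equivalent to $\alpha(n)$ and $\beta(n)$, respectively.

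\subsection{Adjusted statistics}

The correction can be moved from the quantile to the statistic, as in \cite[Theorem 4]{Ri}. Put
\[
T_n^{(1)}=T_n-\frac{a}{\sqrt n}T_n^2,\qquad
T_n^{(2)}=T_n^{(1)}-\frac{b-2a^2}{n}T_n^3 .
\]

\begin{theorem}\label{stat}
Under the assumptions of Theorem \ref{main},
\[
P_{\mu_0}(T_n^{(s)}>z_{1-\alpha})\sim\alpha(n),\qquad
P_{\mu_{1,n}(s)}(T_n^{(s)}\le z_{1-\alpha})\sim\beta(n).
\]
\end{theorem}

\section{Application to exponential families}

Let the observations have the density $e^{\vartheta x-B(\vartheta)}$ with respect to a $\sigma$-finite measure, where $\vartheta$ is interior to the natural parameter set and $B''(\vartheta)>0$. Condition \eqref{L} holds automatically because $p<1$, and $g_1=B'''(\vartheta)/B''(\vartheta)^{3/2}$, $g_2=B^{(4)}(\vartheta)/B''(\vartheta)^2$. For $s$, $\gamma$ and $\alpha$ as in Theorem \ref{main}, it follows that
\[
P_\vartheta\Big(\sqrt n\,\frac{\bar X_n-B'(\vartheta)}{\sqrt{B''(\vartheta)}}>q_s(z_{1-\alpha})\Big)\sim\alpha(n).
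\]

\section{Proofs}

\noindent\textit{Proof of Proposition \ref{tail}.}
Since $q_2'\to1$ uniformly on $[z-1,z+1]$, we have $x=q_2(z')$ with $z'=z+o(1/z)$. The relation $\bar\Phi(z)\sim\varphi(z)/z$ gives $\bar\Phi(z')\sim\bar\Phi(z)$. So we may assume that $x=q_2(z)$. Put $\lambda=\sqrt{zn^\gamma}$ and $h=\lambda/\sqrt n$. Then
\[
\lambda/z\to\infty,\qquad \lambda/n^\gamma\to0,\qquad nh^5\to0 .
\]
We work under $P_\mu$ with $n$ large. Let $Y$ be a copy of $Y_1$ and $Z$ a standard Gaussian variable, independent of each other and of the sample. Constants $C$ and $O$-terms are uniform in $n$ and in the quantities $f,y,\tau,k$ introduced below.

\medskip
\noindent\textit{Step 1: Adding one observation.}
Let $F(w)=1/(1+e^{-w})$. By a \emph{test function} we mean a function
\[
f(y)=e^{-\lambda^2}+EF(hy+W),
\]
where $W$ is any real random variable. Because $F'=F(1-F)$, each derivative of $F$ is $F$ times a polynomial in $F$. Hence
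\begin{equation}\label{der}
|f'|\le hf,\qquad |f^{(j)}|\le Ch^jf\quad(j\le9).
\end{equation}
Thus $\ln f$ has Lipschitz constant $h$. It also takes its values in $[-\lambda^2,\lambda^2]$. As $0<p<1$,
\begin{equation}\label{hol}
\Big|\ln\frac{f(y+u)}{f(y)}\Big|\le\min\{h|u|,2\lambda^2\}
\le(h|u|)^p(2\lambda^2)^{1-p}\le\delta|u|^p,
\end{equation}
where $\delta=2(\lambda/n^\gamma)^{2-p}\to0$. The last inequality uses $p/2=\gamma(2-p)$, which is the definition of Linnik's exponent.

By \eqref{der} and \eqref{hol}, $f(y+Y)$ differs from its Taylor polynomial of degree four at $y$ by at most $Ch^5f(y)|Y|^5e^{\delta|Y|^p}$. By \eqref{L}, $E|Y|^5e^{\delta|Y|^p}\le C$ as soon as $\delta\le\sigma^p/2$. Therefore
\begin{equation}\label{tay}
Ef(y+Y)=f(y)+\frac12f''(y)+\frac{g_1}{6}f'''(y)+\frac{g_2+3}{24}f^{(4)}(y)+O\big(h^5f(y)\big).
\end{equation}

\medskip
\noindent\textit{Step 2: The comparison variable.}
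Fix a smooth function $\psi$ with $\psi'\ge\frac12$ such that $\psi(t)=t+at^2+bt^3$ near $0$ and $\psi(t)=t$ for large $|t|$. One may take $t+(at^2+bt^3)\chi(t/\varepsilon)$, where $\chi$ is smooth, compactly supported and equal to one near $0$, and $\varepsilon$ is small. For real $\tau\ge1$ put
\[
V_\tau=\tau\psi(U),\qquad U=Z/\sqrt\tau .
\]
Then $dV_\tau/d\tau=r_1(U)$, where $r_1(t)=\psi(t)-t\psi'(t)/2$. Define recursively
\[
r_i(t)=r_i(0)+t\rho_i(t),\qquad r_{i+1}=\psi'\rho_i\qquad(i=1,\dots,4).
\]
Since $\rho_i(t)=\int_0^1r_i'(\theta t)\,d\theta$, induction shows that $\rho_i$ and $r_{i+1}$ are bounded, as is each of their derivatives. Near $0$,
\[
r_1=\tfrac12t-\tfrac12bt^3,\qquad r_2=\tfrac12+at+bt^2+O(t^3),\qquad
r_3=a+(b+2a^2)t+O(t^2).
\]
The values of $r_1,r_2,r_3,r_4$ at $0$ are therefore $0$, $\frac12$, $a=\frac{g_1}6$ and $b+2a^2=\frac{g_2}{24}$.

Let $G$ be smooth and bounded with bounded derivative. Integration by parts, $E[U\phi(U)]=\tau^{-1}E\phi'(U)$, applied to $\phi(t)=\rho_i(t)G(\tau\psi(t))$ gives
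\[
E[r_i(U)G(V_\tau)]=r_i(0)\,EG(V_\tau)+E[r_{i+1}(U)G'(V_\tau)]+\tau^{-1}E[\rho_i'(U)G(V_\tau)].
\]
For a test function $f$ put $A_j(\tau)=Ef^{(j)}(V_\tau)$. As $|r_1(U)|\le C|Z|$, we may differentiate under the expectation to get $A_j'=E[r_1(U)f^{(j+1)}(V_\tau)]$. Apply the last display with $G=f^{(j+i)}$ for $i=1,2,3,4$ in turn, and bound the remainders by \eqref{der}. This yields
\begin{equation}\label{ode}
A_j'=\frac12A_{j+2}+\frac{g_1}{6}A_{j+3}+\frac{g_2}{24}A_{j+4}
+O\big((h^5+h/\tau)A_0\big),\qquad 0\le j\le4 .
\end{equation}

\medskip
\noindent\textit{Step 3: Replacement.}
Let $k\ge1$ be an integer and $\eta_k=h^5+h/k$. By \eqref{der} and \eqref{ode}, $|A_j|\le Ch^jA_0$ and $|A_0'|\le CA_0$. So $A_0$ varies by at most a bounded factor on $[k,k+1]$, and the $A_j$ with $5\le j\le9$ are $O(\eta_kA_0(k))$ there. Up to errors of this order, \eqref{ode} shows that $A_3$ and $A_4$ are constant on $[k,k+1]$, then that $A_2(\tau)=A_2(k)+\frac12(\tau-k)A_4(k)$, and finally that
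\[
A_0(k+1)=A_0(k)+\frac12A_2(k)+\frac{g_1}{6}A_3(k)+\Big(\frac{g_2}{24}+\frac18\Big)A_4(k)+O\big(\eta_kA_0(k)\big).
\]
Putting $y=V_k$ in \eqref{tay} and taking expectations gives the same expression. Hence, for every test function,
\begin{equation}\label{swap}
Ef(V_k+Y)=\big(1+O(\eta_k)\big)\,Ef(V_{k+1}).
\end{equation}
With $V_0=0$, this holds also for $k=0$, with the factor $1+o(1)$. Indeed, by \eqref{hol} and dominated convergence, both $Ef(Y)$ and $Ef(V_1)$ equal $(1+o(1))f(0)$, uniformly in $f$.

If $f$ is a test function, then so is $y\mapsto Ef(y+Y_{k+2}+\dots+Y_n)$. Thus \eqref{swap} compares consecutive members of the sequence $Ef(V_k+Y_{k+1}+\dots+Y_n)$, $k=0,\dots,n$. Since $\sum_{k=1}^{n-1}\eta_k\le nh^5+h(1+\ln n)\to0$, the product of the factors tends to one, and
\begin{equation}\label{cmp}
Ef(S_n)\sim Ef(V_n)\qquad\text{uniformly over all test functions } f.
\end{equation}

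\medskip
\noindent\textit{Step 4: From test functions to tails.}
Note that $\sqrt n\,x=n\psi(z/\sqrt n)$ is the value of $V_n$ at $Z=z$. Under the substitution $Z=z+v/z$, the variable $h(V_n-\sqrt n\,x)$ becomes a function $w_n(v)$ with $w_n(0)=0$ and $w_n'\ge\lambda/(2z)\to\infty$. For fixed $c\in\mathbb R$,
\[
EF\big(h(V_n-\sqrt n\,x)+c\big)=\frac{\varphi(z)}{z}\int_{-\infty}^\infty F(w_n(v)+c)\,e^{-v-v^2/(2z^2)}\,dv\sim\bar\Phi(z),
\]
because the integrand tends to $e^{-v}\mathbf 1\{v>0\}$ for $v\ne0$ and is at most $e^{|c|-|v|}$ once $\lambda\ge4z$. Now use \eqref{cmp} with the constant $W=c-\lambda x$. Since $e^{-\lambda^2}=o(\bar\Phi(z))$, we obtain
\[
EF\big(\lambda(T_n-x)+c\big)\sim\bar\Phi(z)\qquad\text{for every fixed }c\in\mathbb R .
\]
For all real $w$ and $c$,
\[
F(w-c)-2e^{-c}F(w)\le\mathbf 1\{w>0\}\le\mathbf 1\{w\ge0\}\le(1+e^{-c})F(w+c).
\]
The first inequality holds because $F(w-c)\le e^{w-c}\le2e^{-c}F(w)$ for $w\le0$, and the last because $F$ increases. Put $w=\lambda(T_n-x)$ and take expectations. All limit points of $P_\mu(T_n>x)/\bar\Phi(z)$ and of $P_\mu(T_n\ge x)/\bar\Phi(z)$ then lie in $[1-2e^{-c},1+e^{-c}]$. Letting $c\to\infty$ completes the proof. \qed

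\bigskip
\noindent\textit{Proof of Theorem \ref{main}.}
Let $z\to\infty$ and $z=o(n^\gamma)$. If $s=1$, then $z^4/n\to0$, so $q_1(\pm z)=q_2(\pm z)+o(1/z)$. Changing the sign of the observations turns $(a,b)$ into $(-a,b)$, and hence $q_s(z)$ into $-q_s(-z)$. For both values of $s$, Proposition \ref{tail} therefore gives
\begin{equation}\label{both}
P_\mu\big(T_n>q_s(z)+o(1/z)\big)\sim\bar\Phi(z),\qquad
P_\mu\big(T_n\le q_s(-z)+o(1/z)\big)\sim\bar\Phi(z).
\end{equation}
The interval $ACI^u(s)$ covers $\mu$ exactly when $T_n\le q_s(z_{1-\alpha})$, so the first claim follows with $z=z_{1-\alpha}$. The law of $T_n$ under $P_{\mu_{1,n}(s)}$ is that of $T_n+d_n$ under $P_\mu$, where $d_n=q_s(z_{1-\alpha})-q_s(z_\beta)$. The covering probability in the second claim thus equals $P_\mu(T_n\le q_s(z_\beta))$, and \eqref{both} applies with $z=z_{1-\beta}=-z_\beta$. \qed

\bigskip
\noindent\textit{Proof of Remark \ref{rem:O}.}
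Let $\alpha=\beta=\bar\Phi(\kappa n^\gamma)$. The displayed relation of \cite{Ri} holds because $\kappa<1$. Let $X_1$ be symmetric about $\mu=0$ with $P(|X_1|>u)=\varepsilon e^{-2u^p}$ for $u\ge0$, where $0<\varepsilon<1$. Then \eqref{L} holds. The variance is proportional to $\varepsilon$, so we can arrange that $4\sigma^p<\kappa^2$. For large $n$ we have $q_s(z_{1-\alpha})\le n^\gamma$, and the non-covering probability is at least
\[
P(X_1>\sigma n^{\gamma+1/2})\,P(X_2+\dots+X_n\ge0)\ge\frac\varepsilon4\exp\{-2\sigma^pn^{2\gamma}\}.
\]
Its ratio to $\alpha\le\exp\{-\kappa^2n^{2\gamma}/2\}$ tends to infinity. \qed

\bigskip
\noindent\textit{Proof of Theorem \ref{stat}.}
Choose $m=o(n^\gamma)$ with $\max\{z_{1-\alpha},z_{1-\beta}\}=o(m)$. Since $d_n=o(m)$, relation \eqref{both} with $z=m/2$ shows that the event $\{|T_n|>m\}$ has probability $O(\bar\Phi(m/2))=o(\min\{\alpha,\beta\})$ under both parameters. On its complement $|T_n^{(s)}|\le2m$, and multiplying out gives
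\[
|q_s(T_n^{(s)})-T_n|\le e_n:=Cm^{s+2}n^{-(s+1)/2}=o(1/m).
\]
As $q_s$ is strictly increasing on $[-2m,2m]$, the event $\{T_n^{(s)}>z_{1-\alpha}\}$ lies, on that complement, between the two events $\{T_n>q_s(z_{1-\alpha})\pm e_n\}$. Both claims now follow from \eqref{both} as in the proof of Theorem \ref{main}. \qed

\end{document}
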